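\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lb}{\bar L}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sharp Phase Transitions for Spectral Graph Clustering with Inhomogeneous and Sparse Interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random interconnection model (RIM), $K$ arbitrary clusters are joined by independent random edges. Chen and Hero gave bounds on the critical interconnection probability of spectral graph clustering for the dense homogeneous RIM, and left the inhomogeneous and sparse cases open. We locate the transition for the inhomogeneous RIM on $n$ nodes, with arbitrary clusters, whenever the expected external degree $\mu$ is much larger than $\sqrt{\log n}$. There are $K-1$ transitions, one for each principal angle between the computed and the ideal embedding. Each is determined by the expected Laplacian and the smallest node degrees, up to $O(\sqrt\mu+(\mu\log n)^{1/3})$ for fixed $K$. Examples show that the order $\sqrt\mu$ and the sparsity limit $\sqrt{\log n}$ cannot be improved. The proof rests on a formula for the smallest Laplacian eigenvalues of general random graphs with independent edges.
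\end{abstract}

\begin{IEEEkeywords}
algebraic connectivity, community detection, critical window, phase transition, spectral clustering
\end{IEEEkeywords}

\section{Introduction}
Many network datasets consist of well connected groups of nodes with comparatively few edges between groups. Spectral graph clustering (SGC) looks for $K$ such groups by computing the $K$ lowest eigenvectors of the graph Laplacian and running K-means on the resulting node coordinates \cite{Luxburg}. Since real clusters seldom resemble Erd\H{o}s--R\'enyi graphs, it is useful to know when this works without modeling their interiors.

Chen and Hero \cite{CH} studied this question under the random interconnection model (RIM), in which only the edges between clusters are random. Their main result \cite[Theorem 2]{CH} concerns a fixed number of dense clusters of comparable size, all joined with one constant probability $p$. It asserts that the eigenvectors become constant on each cluster when $p$ is below a critical value $p^*$, that all cluster centroids collapse to the origin when $p$ is above it, and that
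\begin{equation}\label{eq:CH}
\lim\frac{\min_k\sum_{l=2}^K\lambda_l(L_k)}{(K-1)n_{\max}}\le p^*\le\lim\frac{\min_k\sum_{l=2}^K\lambda_l(L_k)}{(K-1)\nmin}.
\end{equation}
Here $L_k$ is the Laplacian of cluster $k$, $\lambda_l$ is the $l$-th smallest eigenvalue, and $\nmin,n_{\max}$ are the extreme cluster sizes. They pose the inhomogeneous case as an open problem and name sparse graphs as a direction for future work.

This paper makes three contributions. First, we determine the smallest Laplacian eigenvalues of a random graph with independent edges (Theorem \ref{thm:lap}). The $j$-th eigenvalue is close to the smaller of two numbers: the $j$-th eigenvalue of the expected Laplacian, and the $j$-th smallest degree. If a node has at most $\mu\ge\log^2n$ random edges on average, the error for fixed $j$ is $O(\sqrt\mu)$. Matrix concentration gives only $O(\sqrt{\mu\log n})$.

Second, we use this formula to locate the phase transitions of SGC under the inhomogeneous RIM (Theorem \ref{thm:main}). The result is nonasymptotic, holds for every choice of cluster graphs, and gives matching conditions on the two sides of each transition. For the first transition the number of clusters may grow with $n$. The degree term matters: for sparse regular expanders it divides the critical probability by $K$, and for dense ones it shifts that probability by more than the width of the critical window.

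Third, we show by example that the window and the range of sparsity are sharp. A further example shows that the single transition asserted in \cite{CH}, and the lower bound in \eqref{eq:CH}, can fail when $K=3$. Theorem \ref{thm:main} therefore corrects that statement as well as extending it.

Sec.~\ref{sec:rel} reviews earlier work and Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:main} states the results, Sec.~\ref{sec:ex} gives the examples, and Sec.~\ref{sec:con} lists what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:rel}
\subsection{Thresholds for graph clustering}
Under the stochastic block model (SBM), the sharp threshold for exact recovery is known \cite{ABH}, and so are general error bounds for spectral methods \cite{LR}. Deng, Ling and Strohmer \cite{DLS} proved that Laplacian spectral clustering attains the exact recovery threshold for two equal blocks. They bound the third Laplacian eigenvalue below by the minimum degree, up to a small error, so the role of the minimum degree in the SBM is due to them. Their bound comes from Weyl's inequality. It is accurate because, in that model, the expected Laplacian is a multiple of the identity on vectors that sum to zero over each block. This property is lost for arbitrary clusters.

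Arbitrary clusters were considered in \cite{CH2} for $K=2$ and in \cite{CH} for general $K$. More recently, Bhaskara et al.\ \cite{Bha} treated two equal clusters joined with probability $p$. They require internal degrees at least $C(np+\sqrt n)$ and an expected eigengap at least $\sqrt n+C(np+\sqrt{np\log n}+\log n)$. Their conclusion, exact recovery even after adversarial edge insertions, is stronger than the mean-square accuracy studied here. Their conditions are only sufficient and do not locate a transition.

\subsection{Spectra of random graph Laplacians}
Matrix concentration \cite{Oli,Tropp} places the Laplacian within $O(\sqrt{\mu\log n}+\log n)$ of its mean. The logarithmic factor can be removed for the adjacency matrix and the normalized Laplacian when degrees are large enough \cite{LP,BvH}. It cannot be removed for the unnormalized Laplacian, whose diagonal has fluctuations of that size. In particular, norm bounds give no information on the transition once $\mu\ll\log n$.

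Fiedler \cite{Fiedler} showed that the algebraic connectivity of a noncomplete graph is at most its minimum degree. Bandeira \cite{Ban} proved that the top eigenvalue of a \emph{centered} random Laplacian with comparable row variances is close to its largest diagonal entry. Finer results for Wigner entries are in \cite{CLO}. Theorem \ref{thm:lap} allows an arbitrary mean, which does not commute with the random diagonal, and the main task is to control the interaction of the two. One of our tools, Lemma \ref{lem:chernoff}, is a Chernoff-type counterpart of van Handel's dimension-free Rudelson inequality \cite[Theorem 7.1]{vH}. We prove it with Tropp's Laplace transform method \cite{Tropp}.

\section{The Random Interconnection Model and the Spectral Embedding}\label{sec:model}
\subsection{Random interconnection model}
All graphs are simple and undirected, with $n\ge4$ nodes. We write $A$ for the adjacency matrix, $d_v$ for the degree of node $v$, $L=\diag(d_v)-A$ for the Laplacian, and $\Lb=\EE L$. The degrees in increasing order are $\delta_1\le\dots\le\delta_n$.

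In the RIM \cite{CH} the nodes form $K\ge2$ clusters of sizes $n_1,\dots,n_K$. Cluster $k$ carries an arbitrary fixed graph with Laplacian $L_k$. Each pair of nodes from different clusters $k$ and $l$ is joined independently with probability $p_{kl}=p_{lk}$. The model is homogeneous if all $p_{kl}$ equal one value $p$. A node of cluster $k$ has expected external degree $r_k=\sum_{l\ne k}n_lp_{kl}$.

We fix $\kappa\in(0,1)$ and assume $p_{kl}\le1-\kappa$. The letter $C$ denotes positive constants that depend only on $\kappa$, and $\|\cdot\|$ is the Euclidean or spectral norm.

\subsection{Spectral embedding}
Let the columns of $Y\in\RR^{n\times K}$ be orthonormal eigenvectors for $\lambda_1(L),\dots,\lambda_K(L)$, with ties broken arbitrarily. SGC applies K-means to the rows of $Y$. The ideal embedding is the matrix $U\in\RR^{n\times K}$ whose $k$-th column is the indicator of cluster $k$ divided by $\sqrt{n_k}$. Let $\cY$ and $\cU$ be the two column spaces, with principal angles
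\[
\pi/2\ge\Theta_1\ge\dots\ge\Theta_K\ge0 .
\]
Thus $\cos\Theta_j$ is the $j$-th smallest singular value of $U^TY$, whose $k$-th row is $\sqrt{n_k}$ times the centroid of cluster $k$. In a connected graph $\Theta_K=0$, because both spaces contain the constant vector. In the subcritical phase of \cite{CH} all angles tend to $0$. In its supercritical phase $\Theta_1,\dots,\Theta_{K-1}$ all tend to $\pi/2$.

\subsection{Expected spectrum and error scale}
Both $\cU$ and $\cU^\perp$ are invariant under $\Lb$. On $\cU$ it acts as the $K\times K$ matrix $Q=U^T\Lb U$, where
\[
Q_{kk}=r_k,\qquad Q_{kl}=-\sqrt{n_kn_l}\,p_{kl}\quad(k\ne l).
\]
Its eigenvalues are $0=q_1\le\dots\le q_K\le2\max_kr_k$. On $\cU^\perp$ the eigenvalues of $\Lb$ are the numbers $\lambda_l(L_k)+r_k$ with $1\le k\le K$ and $2\le l\le n_k$. We list them as $\beta_1\le\beta_2\le\cdots$.

For any random graph with independent edges, let $\mu_v$ be the sum of those edge probabilities at $v$ that are smaller than $1$, and let $\mumin=\min_v\mu_v$. In the RIM, $\mu_v=r_k$ on cluster $k$. Let $\mu$ be \emph{any} number with $\mu\ge\max\{\max_v\mu_v,\sqrt{\log n}\}$, and put
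\begin{equation}\label{eq:eta}
\eta=\sqrt\mu+\min\Big\{(\mu\log n)^{1/3},\ \Big(\frac{\mu\log n}{\mumin}\Big)^{1/2}\Big\},
\end{equation}
with $1/0=\infty$. Always $\eta\ge\sqrt\mu+\sqrt{\log n}$, and $\eta$ has this order if $\mumin$ is comparable to $\mu$. Also $\eta\le2\sqrt\mu$ if $\mu\ge\log^2n$, and $\eta=o(\mu)$ if $\mu/\sqrt{\log n}\to\infty$.

\section{Eigenvalue Formula and Phase Transition Analysis}\label{sec:main}
The first theorem needs no cluster structure. For a scalar $a$, let $\Lb\wedge a$ be the matrix obtained from $\Lb$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,a\}$.

\begin{thm}[Smallest eigenvalues of a random Laplacian]\label{thm:lap}
Consider a random graph whose edges are independent, with probabilities in $[0,1-\kappa]\cup\{1\}$. Let $1\le j\le n$, $1\le s\le\eta$ and $h=C(s+j)\eta$. With probability at least $1-Ce^{-s^2}$:\\
\textnormal{(a)} $L\succeq\big(\Lb\wedge\min\{\delta_j,3\mu\}\big)-hI$.\\
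\textnormal{(b)} $\min\{\lambda_j(\Lb),\delta_j,3\mu\}-h\le\lambda_j(L)\le\min\{\lambda_j(\Lb),\delta_j\}+h$.
\end{thm}

The truncation at $3\mu$ has no effect if $\mu$ is chosen at least as large as every expected degree. The substance of the theorem is the lower bound. A low eigenvalue could conceivably come from a group of nodes, of any size, that is weakly attached in expectation and also receives unusually few random edges. Theorem \ref{thm:lap} says that, up to $h$, no such group does better than an eigenvector of $\Lb$ or a single node.

For the RIM, define the margins
\begin{equation}\label{eq:g}
g_j=\min\{\beta_j,\delta_j,3\mu\}-q_{K+1-j},\qquad
\bar g_j=\min\{\beta_j,\EE\delta_j,3\mu\}-q_{K+1-j}.
\end{equation}
Since $q_K\le2\mu$, the term $3\mu$ never affects their signs.

\begin{thm}[Phase transitions under the inhomogeneous RIM]\label{thm:main}
Consider any RIM with $\nmin\ge\sqrt\mu+\log n$. Let $1\le j\le K$, $1\le s\le\eta$ and $h=C(s+j)\eta$. With probability at least $1-Ce^{-s^2}$:\\
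\textnormal{(a)} $|\lambda_j(L)-\min\{\lambda_j(\Lb),\delta_j\}|\le h$, where $\lambda_j(\Lb)$ is the $j$-th smallest of $q_1,\dots,q_K,\beta_1,\beta_2,\dots$.\\[2pt]
\textnormal{(b)} $\left\{\begin{array}{l}
\textnormal{If } g_j>0,\ \sin\Theta_j\le h/g_j;\\
\textnormal{If } g_j<0,\ \cos\Theta_j\le h/|g_j|.
\end{array}\right.$\\[2pt]
Furthermore, for fixed $j$ and any sequence of such models with $n\to\infty$, in which $K$ may grow:\\[2pt]
\textnormal{(c)} $\left\{\begin{array}{l}
\textnormal{If } \bar g_j/\eta\to+\infty,\ \Theta_j\to0\textnormal{ in probability};\\
\textnormal{If } \bar g_j/\eta\to-\infty,\ \Theta_j\to\pi/2\textnormal{ in probability}.
\end{array}\right.$
\end{thm}

Summing part (a) over $j$ evaluates the partial eigenvalue sum $\sum_{j=2}^K\lambda_j(L)$ of \cite{CH} in every phase. Parts (b) and (c) with $j=1$ answer the open problem of \cite{CH}. Outside a window of width $O(\eta)$, the embedding converges to the ideal one if and only if
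\begin{equation}\label{eq:crit}
\lambda_{\max}(Q)<\min\Big\{\min_k\big(\lambda_2(L_k)+r_k\big),\ \EE\delta_1\Big\}.
\end{equation}
The margins are nondecreasing in $j$, and each negative margin costs the embedding one cluster direction. Below the first transition the angle bound gives a clustering guarantee.

\begin{cor}[Accuracy of K-means]\label{cor:km}
On the event of Theorem \ref{thm:main} with $j=1$, suppose that $g_1>0$ and $\epsilon=32Kh^2/g_1^2<1$. Then every optimal K-means partition of the rows of $Y$ can be labeled so that the misclassified fractions of the $K$ clusters sum to at most $\epsilon$.
\end{cor}

The next corollary specializes the theorem to the homogeneous RIM and replaces \eqref{eq:CH}.

\begin{cor}[Critical values of the homogeneous RIM]\label{cor:hom}
Let $K$ be fixed, $\liminf\nmin/n>0$ and $p_{kl}=p$.\\
\textnormal{(a)} For large $n$ the function
\[
f(p)=\min\Big\{\min_k\big(\lambda_2(L_k)-n_kp\big),\ \EE_p\delta_1-np\Big\}
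\]
is strictly decreasing on $[0,1-\kappa]$. Suppose that it has a zero $p^*$ there and that $np^*/\sqrt{\log n}\to\infty$. Put $w=(\sqrt{np^*}+\sqrt{\log n})/n$. Then, in probability, $\Theta_1\to0$ if $(p^*-p)/w\to\infty$, and $\Theta_1\to\pi/2$ if $(p-p^*)/w\to\infty$.\\
\textnormal{(b)} Let $p$ and $j\le K-1$ be fixed, and let $p_j^\circ$ be the $j$-th smallest of the ratios $\lambda_l(L_k)/n_k$ with $l\ge2$. Almost surely, $\Theta_j\to0$ if $p<\liminf p_j^\circ$, and $\Theta_j\to\pi/2$ if $p>\limsup p_j^\circ$.
\end{cor}

Part (b) is the first-order picture for dense graphs. It could also be derived from norm bounds, and is recorded for comparison with \cite{CH}. Part (a) needs Theorem \ref{thm:lap}. The following case shows how far $p^*$ can be from $p_1^\circ$.

\begin{cor}[Regular clusters]\label{cor:reg}
In Corollary \ref{cor:hom}, let all clusters be connected and $d$-regular, with $m=n/K$ nodes. Put $\lambda=\min_k\lambda_2(L_k)$.\\
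\textnormal{(a)} If $d=o(\log n)$, then $mp^*=\min\{\lambda,d/K\}+o(1)$.\\
\textnormal{(b)} If $d/m\to a\in(0,1-\kappa)$, then $mp^*=\min\big\{\lambda,\ d-(1+o(1))\sqrt{2(K-1)(1-a)d\log n}\big\}$.
\end{cor}

Consider expanders with $\lambda=d-O(\sqrt d)$. If $\sqrt{\log n}\ll d\ll\log n$, the transition occurs at about $p_1^\circ/K$. If they are dense, it occurs below $p_1^\circ$ by an amount of order $\sqrt{\log n/n}$, while its window is only $O(n^{-1/2})$.

\section{Examples and Sharpness}\label{sec:ex}
For $1\le d\le m-3$, let $H(m,d)$ be a complete graph on $m-1$ nodes together with a node $v_0$ adjacent to $d$ of them. Its complement is a star plus isolated nodes. Hence its Laplacian eigenvalues are $0$, $d$, and $m-2$ values in $\{m-1,m\}$. The unit eigenvector $\phi$ for $d$ satisfies $\phi_{v_0}^2=1-1/(m-d)$.

\subsection{The transitions can be distinct}
Take three clusters of size $m$, one equal to $H(m,\lfloor m/4\rfloor)$ and two complete. The hypotheses of \cite[Theorem 2]{CH} hold, and \eqref{eq:CH} gives $p^*=5/8$. However, $p_1^\circ\to1/4$ and $p_2^\circ\to1$. By Corollary \ref{cor:hom} (b), $\Theta_1\to\pi/2$ and $\Theta_2\to0$ for every fixed $p\in(1/4,1)$. On this whole interval the embedding is in neither of the two phases described in \cite{CH}.

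\subsection{Width of the critical window}
\begin{prop}[Gaussian transition profile]\label{prop:window}
Join $H(m,d)$ to a complete graph on $m$ nodes with probability $p\le1/2$. Suppose that $r=mp\to\infty$ and $(d-r)/\sqrt{r(1-p)}\to a\in\RR$. Then $\cos\Theta_1$ converges in law to a Bernoulli variable with mean $\Phi(a)$, where $\Phi$ is the standard normal distribution function.
\end{prop}

For $r\ge\log n$ we may take $\mu=r$, and $\eta$ has order $\sqrt\mu$. The outcome stays random while $\beta_1-q_2=d-r$ varies on this scale. So no deterministic threshold has a narrower window in general.

\subsection{The sparsity limit}
\begin{prop}[Failure of the criterion at degree $\sqrt{\log n}$]\label{prop:sparse}
Let $K=2$, $n=2m$, $r=mp\to\infty$ and $r\le\frac12\sqrt{\log n}$. Suppose that $D=\lceil3r/2\rceil$ divides $m$. Let each cluster consist of $m/D-1$ disjoint cliques of size $D$, and of $D$ hubs adjacent to all other nodes of the cluster. Then $\min\{\beta_1,\delta_1\}\ge\frac54q_2$ for large $n$, but $\Theta_1\to\pi/2$ in probability.
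\end{prop}

At this density whole cliques miss all external edges, and \eqref{eq:crit} is wrong by a constant factor. It is thus valid to first order, for all clusters, exactly down to the scale at which $\eta$ ceases to be $o(\mu)$.

\section{Conclusion}\label{sec:con}
The phase transitions of SGC under the RIM are determined by the matrix $Q$, the low eigenvalues of the clusters, and the smallest degrees. This holds for inhomogeneous interconnections and for external degrees well below $\log n$.

Our statements concern unweighted graphs and mean-square accuracy. We do not claim that every node is recovered below the first transition, or that every rounding procedure fails above it. The window is proved optimal when $\eta$ has order $\sqrt\mu$. The optimality of the second term in \eqref{eq:eta} at intermediate densities, and the correct criterion for $\mu=O(\sqrt{\log n})$, are left open.

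\section*{Appendix}
\setcounter{subsection}{0}
Throughout, $E=L-\Lb=V-W$, where $V$ is diagonal with entries $V_v=d_v-\EE d_v$, and $W=A-\EE A$. The standard basis vectors are $e_v$, and $x_+=\max\{x,0\}$.

\subsection{Standard tools}
\begin{itemize}
\item[T1.] \cite[Corollary 3.12 and Remark 3.13]{BvH} If a symmetric $n\times n$ matrix $W$ has independent centered entries bounded by $1$, with variances summing to at most $\mu$ in each row, then $\PP(\|W\|\ge C\sqrt\mu+x)\le ne^{-x^2/C}$.
\item[T2.] \cite[Corollary 3.3 and Theorem 1.4]{Tropp} For independent symmetric $j\times j$ matrices $X_i$ and a fixed symmetric $H$,
$\EE\tr\exp(H+\sum X_i)\le\tr\exp(H+\sum\log\EE e^{X_i})$.
If the $X_i$ are centered, $\|X_i\|\le R$ and $\|\sum\EE X_i^2\|\le\sigma^2$, then $\PP(\|\sum X_i\|\ge x)\le2j\exp(-x^2/(2\sigma^2+2Rx/3))$.
\item[T3.] \cite{Finner} If $f_v\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\EE\prod f_v\le\prod(\EE f_v^2)^{1/2}$.
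\item[T4.] \cite[Theorem 1.1]{KR} Let $T=\sup_a\sum_if_{a,i}(X_i)$ over countably many $a$, with $X_i$ independent and all summands centered and in $[-1,1]$. If each sum has variance at most $\sigma^2$, then $\PP(T\ge\EE T+x)\le\exp(-x^2/(2\sigma^2+4\EE T+3x))$.
\item[T5.] (Davis--Kahan; see \cite[Theorem VII.3.1]{Bhatia}.) Let the columns of $B_1$ and $B_2$ be orthonormal eigenvectors of symmetric matrices $H_1$ and $H_2$, with eigenvalues at most $c$ and at least $c+g$ respectively, where $g>0$. Then $\|B_1^TB_2\|\le\|H_1-H_2\|/g$.
\item[T6.] (Efron--Stein; see \cite[Theorem 3.1]{BLM}.) If $T$ is a function of independent variables and $T^{(i)}$ results from resampling the $i$-th, then $\Var T\le\sum_i\EE(T^{(i)}-T)_+^2$.
\end{itemize}

Let $1\le s\le\eta$. By T1,
\begin{equation}\label{eq:W}
\PP(\|W\|>C\eta)\le e^{-s^2}.
\end{equation}
Next, $E=\sum_{u<v}W_{uv}(e_u-e_v)(e_u-e_v)^T$, and the expected Laplacian of the edges with probability below $1$ has norm at most $2\max_v\mu_v$. Hence $\EE E^2\preceq4\max_v\mu_v\,I$. In the same way, for a fixed $n\times j$ matrix $B$ with orthonormal columns, T2 applies to $B^TEB$ with $R=2$ and $\sigma^2=4\mu$. This gives
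\begin{equation}\label{eq:B}
\PP\big(\|B^TEB\|>C(s+j)\eta\big)\le e^{-s^2},\qquad
\PP\big(\|E\|>C\sqrt{n\log n}\big)\le n^{-2},
\end{equation}
where the second bound uses $B=I$ and $\mu=n$.

\subsection{Three lemmas}
The first lemma is deterministic and is in the spirit of the Birman--Schwinger principle. It says when a large diagonal matrix can be subtracted from a positive semidefinite matrix at little cost.

\begin{lem}\label{lem:det}
Let $M\succeq0$ and $h>0$. Put $m_v=M_{vv}$ and $b_v^2=\sum_{u\ne v}M_{uv}^2$. There is a matrix $\Gamma$, depending only on $M$ and $h$, with $0\preceq\Gamma\preceq I$ and $\Gamma_{vv}\le b_v^2/(m_v+h)^2$, that has the following property. If $Z=\diag(Z_v)$ satisfies
\begin{equation}\label{eq:hyp}
0\le Z_v\le m_v+h/2\ \text{ for all }v,\qquad\|\Gamma^{1/2}Z\|\le h/10,
\end{equation}
then $M-Z\succeq-hI$.
\end{lem}

\begin{proof}
Write $M+hI=\Delta-N$, where $\Delta=\diag(m_v+h)$ and $N$ has zero diagonal. Let $R=\Delta^{-1}N^2\Delta^{-1}$, let $\Pi$ be the spectral projector of $R$ onto $[0,1]$, and set $\Gamma=R\Pi+(I-\Pi)$. Then $0\preceq\Gamma\preceq I$ and $\Gamma\preceq R$. The latter gives the bound on $\Gamma_{vv}$.

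Suppose that $M+hI-Z$ is not positive definite. Since $M+hI\succ0$, the matrix $M+hI-aZ$ is singular for some $a\in(0,1]$. Condition \eqref{eq:hyp} also holds for $aZ$, so we may assume that $(M+hI)x=Zx$ for a unit vector $x$. Define
\[
w=\Delta^{-1}Zx,\qquad y=\Delta^{-1}\Pi Zx,\qquad z=w-y .
\]
Then $\|Ny\|^2+\|\Delta z\|^2=\|\Gamma^{1/2}Zx\|^2$, so $\|Ny\|$ and $\|\Delta z\|$ are both at most $h/10$. Moreover,
\[
(M+hI)(x-y)=\Delta w-(\Delta-N)y=\Delta z+Ny .
\]
Thus $\|x-y\|\le1/5$. As $\|z\|\le1/10$, we get $\|x-w\|\le3/10$ and $\|w\|\ge7/10$.

We now estimate $w^TNx$ in two ways, using $Nx=(\Delta-Z)x=\Delta(x-w)$. First,
\[
w^TNx=(Ny)^Tx+(\Delta z)^T(x-w)\le0.13\,h .
\]
Second, $\Delta_{vv}-Z_v\ge h/2$ and $0\le Z_v/\Delta_{vv}\le1$, so
\[
w^TNx=\sum_v\frac{Z_v}{\Delta_{vv}}(\Delta_{vv}-Z_v)x_v^2\ge\frac h2\|w\|^2\ge0.245\,h .
\]
This is a contradiction.
\end{proof}

The second lemma is a matrix Chernoff bound in which short vectors contribute almost nothing to the dimension factor.

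\begin{lem}\label{lem:chernoff}
Let $a_1,\dots,a_N$ be nonzero vectors with $\sum_va_va_v^T\preceq I$. Let $\xi_v\ge0$ be independent with $\EE e^{\xi_v}\le2$. For $t>0$,
\[
\PP\Big(\Big\|\sum_v\xi_va_va_v^T\Big\|\ge1+t\Big)\le\sum_v\exp\big(-t/\|a_v\|^2\big).
\]
\end{lem}

\begin{proof}
Order the vectors by decreasing norm. By Gram--Schmidt we may assume that $a_v\in\RR^N$ is supported on the first $v$ coordinates. Let $S=\diag(\|a_v\|^{-2})$ and $c_v=S^{1/2}a_v$. The diagonal of $S$ is nondecreasing, so $\|c_v\|\le1$. Also $\sum c_vc_v^T\preceq S$. Jensen's inequality gives $\EE e^{\theta\xi_v}\le2^\theta$ for $0\le\theta\le1$, and hence
\[
\log\EE\exp(\xi_vc_vc_v^T)=\frac{\log\EE e^{\xi_v\|c_v\|^2}}{\|c_v\|^2}\,c_vc_v^T\preceq c_vc_v^T .
\]
On the event in question, the matrix $X=\sum\xi_vc_vc_v^T-(1+t)S$ has a nonnegative eigenvalue, because it is congruent to $\sum\xi_va_va_v^T-(1+t)I$. By T2 and the monotonicity of the trace exponential, the event has probability at most $\EE\tr e^X\le\tr e^{-tS}$.
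\end{proof}

The third lemma collects standard facts on lower tails.

\begin{lem}\label{lem:tail}
Let $X$ be a sum of independent Bernoulli variables with parameters $p_i\le1-\kappa$ and mean $\nu>0$. Put $T(x)=\PP(X\le\nu-x)$. Then:\\
\textnormal{(a)} $T(x)\le e^{-x^2/(2\nu)}$ for $x\ge0$.\\
\textnormal{(b)} $e^{-4x^2/(\kappa\nu)}\le C\,T(x)$ for $0\le x\le\nu$.\\
\textnormal{(c)} $T(x+y)\le Ce^{-y^2/(2\nu)}T(x)$ for $x\ge0$ and integers $y\ge0$.
\end{lem}

\begin{proof}
Part (a) is Chernoff's bound. For (b), let $\PP'$ be the law with parameters $(1-a)p_i$, where $a=\min\{1,(x+\sqrt\nu)/\nu\}$. Then $\PP'(X\le\nu-x)\ge1/2$, by Cantelli's inequality if $a<1$ and trivially if $a=1$. Bounding relative entropy by the $\chi^2$ divergence in each coordinate gives
\[
\mathrm{KL}(\PP'\|\PP)\le a^2\nu/\kappa\le(2x^2/\nu+2)/\kappa .
\]
The data processing inequality gives $\mathrm{KL}(\PP'\|\PP)\ge\frac12\log(1/T(x))-\log2$, and (b) follows.

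For (c), the sequence $G(i)=\PP(X\le i)$ is a convolution of log-concave sequences and is therefore log-concave. So $G(i-y)/G(i)$ is nondecreasing in the integer $i\ge0$. For $x\le\nu$ this yields $T(x+y)/T(x)\le T(y)/T(0)$, and we apply (a) and (b). For $x>\nu$ both sides of (c) vanish.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lap}}
Put $\rho=s+j$, $\ell=2j+4s^2\le4\rho^2$ and $h_0=C_0\rho\eta$, where $C_0$ is sufficiently large in terms of $\kappa$.

\emph{Step 1: a deterministic level.} Let $F(x)=\sum_v\PP(d_v\le x)$. Let $\tau$ be the least integer with $F(\tau)\ge\ell$, or $\tau=\infty$ if there is none. Set $\alpha=\min\{\tau,3\mu\}$, so that $F(\alpha-1)<\ell$.

If $\tau<\infty$, let $J$ count the nodes of degree at most $\tau$. Each edge affects two degrees, so T3 gives $\EE e^{-J/2}\le\exp(-(1-e^{-1})F(\tau)/2)\le e^{-\ell/4}$. Therefore, whether or not $\tau$ is finite,
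\begin{equation}\label{eq:tau}
\PP(\delta_j>\tau)\le e^{j/2-\ell/4}=e^{-s^2}.
\end{equation}

\emph{Step 2: the part of $\Lb$ above this level.} Let $M=\Lb-(\Lb\wedge\alpha)\succeq0$. Take $m_v$, $b_v$ and $\Gamma$ from Lemma \ref{lem:det} with $h=h_0$. All of them are deterministic.

Let $\Lambda$ be distributed according to the spectral measure of $\Lb$ at $e_v$. Its mean is $\EE d_v$ and its variance is $\sum_{u\ne v}\Lb_{uv}^2\le\EE d_v$. The variable $(\Lambda-\alpha)_+$ has mean $m_v$ and variance $b_v^2$. A $1$-Lipschitz map does not increase variance, so
\begin{equation}\label{eq:mb}
m_v\ge\EE d_v-\alpha,\qquad b_v^2\le\EE d_v\le m_v+3\mu .
\end{equation}
Put $\pi_v=\PP(V_v\le-m_v-1)$. By \eqref{eq:mb},
\begin{equation}\label{eq:pi}
\sum_v\pi_v\le F(\alpha-1)<\ell .
\end{equation}
We shall verify \eqref{eq:hyp} for $Z_v=(-V_v)_+$. Nodes with $\mu_v=0$ have $Z_v=0$ and are omitted from the sums below.

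\emph{Step 3: the entrywise condition.} Apply Lemma \ref{lem:tail} (c) with $x=m_v+1$ and $y=\lfloor h_0/2\rfloor-1\ge h_0/4$. With \eqref{eq:pi} this gives
\begin{equation}\label{eq:entry}
\sum_v\PP(Z_v>m_v+h_0/2)\le C\ell e^{-h_0^2/(32\mu)}\le Ce^{-s^2}.
\end{equation}

\emph{Step 4: the norm condition.} Write $V_v=V_v'+V_v''$, with $V_v'=\sum_{u>v}W_{uv}$ and $V_v''=\sum_{u<v}W_{uv}$. The $V_v'$ are mutually independent, and so are the $V_v''$. Let $\xi_v'=(-V_v')_+^2/(4\mu_v)$, and define $\xi_v''$ likewise. Lemma \ref{lem:tail} (a) gives $\PP(\xi_v'\ge x)\le e^{-2x}$, so $\EE e^{\xi_v'}\le2$. The same holds for $\xi_v''$.

Let $a_v=\sqrt{\mu_v/\mu}\;\Gamma^{1/2}e_v$. Then $\sum a_va_v^T\preceq\Gamma\preceq I$. Since $Z_v^2\le8\mu_v(\xi_v'+\xi_v'')$,
\[
\Gamma^{1/2}Z^2\Gamma^{1/2}\preceq8\mu\sum_v(\xi_v'+\xi_v'')a_va_v^T .
\]
Take $t=h_0^2/(3200\mu)$, which is at least $16/\kappa$ for large $C_0$. Then $16\mu(1+t)\le h_0^2/100$. Discard the zero vectors $a_v$ and apply Lemma \ref{lem:chernoff} twice. Using \eqref{eq:mb}, we obtain
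\begin{equation}\label{eq:psi}
\PP\big(\|\Gamma^{1/2}Z\|>h_0/10\big)\le2\sum_ve^{-\psi_v},\qquad
\psi_v=\frac{t\mu\,(m_v+h_0)^2}{\mu_v(m_v+3\mu)} .
\end{equation}
We divide the nodes into two classes.

Suppose first that $m_v+1\le\mu_v$. Then $m_v+3\mu\le4\mu$. Also $(m_v+h_0)^2\ge(m_v+1)^2+\mu$, so
\[
\psi_v\ge\frac t4+\frac{4(m_v+1)^2}{\kappa\mu_v}.
\]
Lemma \ref{lem:tail} (b) gives $e^{-\psi_v}\le Ce^{-t/4}\pi_v$. By \eqref{eq:pi}, these nodes contribute at most $C\ell e^{-t/4}\le Ce^{-s^2}$. This is the step that avoids the factor $\sqrt{\log n}$.

Suppose next that $m_v+1>\mu_v$. Then $(m_v+h_0)^2/\mu_v\ge m_v+h_0\ge\max\{\mumin,h_0\}$. If $m_v\le\mu$, this gives $\psi_v\ge\frac t4\max\{\mumin,h_0\}$. If $m_v>\mu$, then directly $\psi_v\ge tm_v/4\ge t\mu/4$. Definition \eqref{eq:eta} ensures that $\eta^2\max\{\mumin,\eta\}\ge\mu\log n$ and $\eta^2\ge\log n$. In both cases, therefore,
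\[
\psi_v\ge C_0^2\rho^2\log n/12800\ge\log n+s^2 .
\]
These nodes contribute at most $e^{-s^2}$. The probability in \eqref{eq:psi} is thus at most $Ce^{-s^2}$.

\emph{Step 5: conclusion.} Outside the exceptional events in \eqref{eq:W}, \eqref{eq:tau}, \eqref{eq:entry} and \eqref{eq:psi}, Lemma \ref{lem:det} yields
\[
L=(\Lb\wedge\alpha)+M+V-W\succeq(\Lb\wedge\alpha)+(M-Z)-\|W\|I\succeq(\Lb\wedge\alpha)-(h_0+C\eta)I,
\]
and $\alpha\ge\min\{\delta_j,3\mu\}$. This proves (a), and with it the lower bound in (b).

For the upper bound we use the Courant--Fischer theorem twice. On the span of the lowest $j$ eigenvectors of $\Lb$, \eqref{eq:B} gives $\lambda_j(L)\le\lambda_j(\Lb)+C\rho\eta$. Next let $S$ be a set of $j$ nodes of smallest degree. Gershgorin's theorem gives
\begin{equation}\label{eq:gersh}
x^TLx\le\delta_j+j\quad\text{for every unit vector $x$ supported on $S$},
\end{equation}
so $\lambda_j(L)\le\delta_j+j$. \qed

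\subsection{Proof of Theorem \ref{thm:main}}
Part (a) follows from Theorem \ref{thm:lap} (b), since $\lambda_j(\Lb)\le q_j\le2\mu$.

For (b), let $P=UU^T$ and $P^\perp=I-P$, and put $L_0=P\Lb P+P^\perp LP^\perp$. This matrix has eigenvalues $q_1,\dots,q_K$ on $\cU$. Denote its eigenvalues on $\cU^\perp$ by $\omega_1\le\dots\le\omega_{n-K}$, and note that $n-K\ge K$. We first show that for $h_1=C(s+j)\eta$, with probability at least $1-Ce^{-s^2}$,
\begin{equation}\label{eq:two}
\|L-L_0\|\le h_1,\qquad\big|\min\{\omega_j,3\mu\}-\min\{\beta_j,\delta_j,3\mu\}\big|\le h_1 .
\end{equation}

\emph{Step 1: the coupling of $\cU$ and $\cU^\perp$.} We have $L-L_0=EP+PEP^\perp$, so $\|L-L_0\|\le2\|W\|+2\|VU\|$. The columns of $VU$ have disjoint supports. Hence $\|VU\|=\max_kT_k/\sqrt{n_k}$, where $T_k$ is the Euclidean norm of $(V_v)$ restricted to cluster $k$.

Write $T_k=\sup_a\sum_va_vV_v$, over a countable dense set of unit vectors on cluster $k$. Each random edge has at most one endpoint in that cluster. So T4 applies, with $\sigma^2=\mu$ and $\EE T_k\le\sqrt{n_k\mu}$. It gives $T_k\le C(\sqrt{n_k\mu}+\sqrt{\mu z}+z)$ with probability at least $1-e^{-z}$. Take $z=s^2+\log n$ and a union bound over $k$. Since $n_k\ge\log n$ and $s\le\eta$, this and \eqref{eq:W} give $\|L-L_0\|\le Cs\eta$.

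\emph{Step 2: the eigenvalues on $\cU^\perp$.} Restrict Theorem \ref{thm:lap} (a) to the $\Lb$-invariant space $\cU^\perp$. This gives $\omega_j\ge\min\{\beta_j,\delta_j,3\mu\}-h_1$. Applying \eqref{eq:B} to the eigenvectors for $\beta_1,\dots,\beta_j$ gives $\omega_j\le\beta_j+h_1$.

It remains to show that $\min\{\omega_j,3\mu\}\le\delta_j+h_1$. This is trivial if $\delta_j\ge3\mu$. It is also trivial if $j>\nmin/2$, because then $j\eta\ge\mu/2$ and so $h_1\ge3\mu$. Otherwise let $x$ be as in \eqref{eq:gersh}. Then $\|Px\|^2\le j/\nmin\le1/2$. Since $P\Lb P\succeq0$,
\[
(P^\perp x)^TL(P^\perp x)\le x^TL_0x\le\delta_j+j+Cs\eta .
\]
The vectors $P^\perp x$ span a $j$-dimensional subspace of $\cU^\perp$. Using $\nmin\ge\sqrt\mu$, we get
\[
\omega_j\le(1+2j/\nmin)(\delta_j+j+Cs\eta)\le\delta_j+6j\sqrt\mu+2j+2Cs\eta .
\]
This proves \eqref{eq:two}.

\emph{Step 3: the angles.} Put $i=K+1-j$, $g=g_j$ and $\epsilon=4h_1/|g|$. We prove (b) with $h=4h_1$, and may assume $\epsilon<1$. Let the columns of $Y_\perp$ be the remaining eigenvectors of $L$. We use two consequences of the min-max principle for singular values.
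\begin{itemize}
\item If one of $\cU,\cY$ has an $i$-dimensional subspace whose unit vectors lie within distance $\epsilon$ of the other, then $\sin\Theta_j\le\epsilon$.
\item If one of them has a $j$-dimensional subspace whose unit vectors have projections of norm at most $\epsilon$ on the other, then $\cos\Theta_j\le\epsilon$.
\end{itemize}
Let $c=q_i+g/4$. At least one of $\lambda_{K+1}(L)\ge c$ and $\lambda_K(L)\le c$ holds.

Suppose $g>0$. By \eqref{eq:two}, $\omega_j\ge c+g/4$. If $\lambda_{K+1}(L)\ge c$, let $B$ consist of the eigenvectors of $L_0$ in $\cU$ for $q_1,\dots,q_i$. Then T5 gives $\|Y_\perp^TB\|\le\epsilon$, so $\sin\Theta_j\le\epsilon$. If $\lambda_K(L)\le c$, let $B$ consist of the eigenvectors in $\cU^\perp$ for $\omega_j,\omega_{j+1},\dots$. Then T5 gives $\|B^TY\|\le\epsilon$. The vectors of $\cY$ orthogonal to the eigenvectors for $\omega_1,\dots,\omega_{j-1}$ form a space of dimension at least $i$. On it $\|P^\perp y\|=\|B^Ty\|\le\epsilon\|y\|$, so again $\sin\Theta_j\le\epsilon$.

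Suppose $g<0$. By \eqref{eq:two} and $q_i\le2\mu$, we have $\omega_j\le c-|g|/4$. If $\lambda_K(L)\le c$, let $B$ consist of the $j$ eigenvectors in $\cU$ for $q_i,\dots,q_K$. Then $\|Y^TB\|\le\epsilon$ by T5, so $\cos\Theta_j\le\epsilon$. If $\lambda_{K+1}(L)\ge c$, let $B$ consist of the eigenvectors in $\cU^\perp$ for $\omega_1,\dots,\omega_j$. Then $\|Y_\perp^TB\|\le\epsilon<1$, so the span of $B$ projects onto a $j$-dimensional subspace of $\cY$. Each nonzero vector $y$ in that subspace makes an angle of sine at most $\epsilon$ with its preimage in $\cU^\perp$. Hence $\|Py\|\le\epsilon\|y\|$, and again $\cos\Theta_j\le\epsilon$.

\emph{Step 4: proof of (c).} Resampling one edge raises $\delta_j$ by at most $1$. It can do so only if the edge is a random edge that meets the set $S$ of \eqref{eq:gersh} and is present after resampling. By T6,
\begin{equation}\label{eq:var}
\Var\delta_j\le j\mu .
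\end{equation}
Thus $g_j=\bar g_j+O_P(\eta)$ for fixed $j$. Apply (b) with $s\to\infty$ so slowly that $s\le\eta$ and $s\eta/|\bar g_j|\to0$. \qed

\subsection{Proof of Corollary \ref{cor:km}}
The argument is that of \cite[Lemma 5.3]{LR}. There is an orthogonal matrix $O$ with
\[
\|Y-UO\|_F^2=2\sum_j(1-\cos\Theta_j)\le2K\sin^2\Theta_1 .
\]
Form $\widehat Y$ by replacing each row of $Y$ with its K-means center. Since $UO$ has $K$ distinct rows, optimality gives $\|\widehat Y-UO\|_F\le2\|Y-UO\|_F$.

Let $S_k$ be the set of nodes in cluster $k$ whose rows in $\widehat Y$ and $UO$ are at distance at least $1/(2\sqrt{n_k})$. Then $\sum_k|S_k|/n_k\le32K\sin^2\Theta_1\le\epsilon<1$, so each cluster has a node outside $\bigcup_kS_k$. The rows of $UO$ for clusters $k\ne l$ are at distance $(1/n_k+1/n_l)^{1/2}$. Hence, outside $\bigcup_kS_k$, nodes from different clusters have different centers. There are at most $K$ centers, so such nodes from the same cluster share a center. \qed

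\subsection{Proof of Corollary \ref{cor:hom}}
Here $r_k=(n-n_k)p$ and $q_2=\dots=q_K=np$, so $f(p)=\min\{\beta_1,\EE_p\delta_1\}-np$.

(a) For $p<p'\le1-\kappa$, pass from $p$ to $p'$ by inserting each absent inter-cluster edge with probability $(p'-p)/(1-p)$. A node $v$ of minimum degree, lying in cluster $k$, has $(n-n_k)(1-p)-V_v$ such absent edges. By Lemma \ref{lem:tail} (a), $\EE\max_v(-V_v)_+=O(\sqrt{n\log n})$. Therefore
\[
\EE_{p'}\delta_1-\EE_p\delta_1\le(p'-p)\big(n-\nmin+O(\sqrt{n\log n})\big).
\]
For large $n$, both terms in the definition of $f$ thus decrease at rate at least $\nmin/2$.

Take $\mu=n\max\{p,p^*\}$. Then $\bar g_1=\min\{f(p),3\mu-np\}$ has the sign of $p^*-p$, and $|\bar g_1|\ge\nmin|p-p^*|/2$. If $p^*/2\le p\le2p^*$, then $\mumin$ is comparable to $\mu$ and $\eta=O(nw)$. Otherwise $|\bar g_1|$ is at least a constant multiple of $\mu$, while $\eta=o(\mu)$. In both cases Theorem \ref{thm:main} (c) applies.

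(b) Take $\mu=n$ and $s=\sqrt{2\log n}$. By Weyl's inequality $|\omega_j-\beta_j|\le\|E\|$. Together with \eqref{eq:B} and \eqref{eq:two}, this gives $g_j=\beta_j-np+O(\sqrt{n\log n})$ with probability $1-O(n^{-2})$. Now $\beta_j-np$ is the $j$-th smallest of the numbers $n_k(\lambda_l(L_k)/n_k-p)$ with $l\ge2$. It therefore has the sign of $p_j^\circ-p$ and modulus at least $\nmin|p_j^\circ-p|$. Theorem \ref{thm:main} (b) and the Borel--Cantelli lemma finish the proof. \qed

\subsection{Proof of Corollary \ref{cor:reg}}
The external degrees $X_v$ are binomial with parameters $n-m$ and $p$, and they are independent within a cluster. We have $f(p)=\min\{\lambda-mp,f_2(p)\}$, where $f_2(p)=d+\EE\min_vX_v-np$. The function $f_2$ is continuous and decreases at rate at least $m/2$. It suffices to find its zero.

(a) At $p=d/n$ we have $\PP(X_v=0)=n^{-o(1)}$. The minimum is at most $X_1$, and it vanishes if another node in the cluster of node $1$ has no external edge. Hence $0\le f_2(d/n)\le d(1-n^{-o(1)})^{m-1}=o(1)$. The zero of $f_2$ therefore satisfies $mp=d/K+o(1)$.

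(b) Since $f_2(p)=d-mp-O(\sqrt{n\log n})$, its zero is $a+o(1)$. For such $p$ and fixed $x>0$, the moderate deviation estimate for the binomial law gives
\[
\PP\big(X_v\le\EE X_v-x\sqrt{\Var(X_v)\log n}\big)=n^{-x^2/2+o(1)} .
\]
Use a union bound for $x>\sqrt2$, and independence within one cluster for $x<\sqrt2$. This shows that
\[
\min_vX_v=(n-m)p-(1+o_P(1))\sqrt{2(K-1)(1-a)d\log n}.
\]
By \eqref{eq:var} the same expansion holds for the mean, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:window}}
Let $u$ equal $n^{-1/2}$ on the first cluster and $-n^{-1/2}$ on the second. The graph is connected with probability tending to $1$. In that case $\cos\Theta_1=|u^Ty|$, where $y$ is the unit eigenvector for $\lambda=\lambda_2(L)$.

The vectors $u$ and $\phi$ are eigenvectors of $\Lb$, with eigenvalues $2r$ and $d+r$. Let $\mathcal R$ be the orthogonal complement of $u$, $\phi$ and the constants. On $\mathcal R$ we have $\Lb\succeq(m-1+r)I$. Computing variances gives
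\[
u^TEu=O_P(1),\qquad u^TE\phi=\frac2{\sqrt n}\sum_v\phi_vV_v=O_P(1),\qquad
\phi^TE\phi=\sum_v\phi_v^2V_v=V_{v_0}+O_P(1).
\]
So the compression of $L$ to the span of $u$ and $\phi$ is $T=\diag(2r,2r+R)+O_P(1)$, where $R=d-r+V_{v_0}$. By the central limit theorem, $R/\sqrt{r(1-p)}$ converges in law to $N(a,1)$. Also $\lambda\le\min\{T_{11},T_{22}\}$.

Write $y=y_1+y_2$, with $y_1$ in the span of $u$ and $\phi$ and $y_2\in\mathcal R$. From $\EE E^2\preceq4rI$ we get $\|Eu\|+\|E\phi\|=O_P(\sqrt r)$. By \eqref{eq:B} and $r\le m/2$, the compression of $L-\lambda I$ to $\mathcal R$ is at least $(m/3)I$ with probability tending to $1$. Projecting $Ly=\lambda y$ onto $\mathcal R$ therefore gives $\|y_2\|=O_P(\sqrt r/m)$. Projecting onto the span of $u$ and $\phi$ then gives $\|(T-\lambda I)y_1\|=O_P(r/m)=O_P(1)$.

The larger diagonal entry of $T$ exceeds $\lambda$ by at least $|R|-O_P(1)$, which tends to infinity in probability. So the corresponding coordinate of $y_1$ is $o_P(1)$. Thus $|u^Ty|=\mathbf 1\{R>0\}+o_P(1)$, and $\PP(R>0)\to\Phi(a)$. \qed

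\subsection{Proof of Proposition \ref{prop:sparse}}
The complement of a cluster is a complete multipartite graph on $m-D$ nodes plus isolated nodes. Its largest Laplacian eigenvalue is $m-D$, so $\lambda_2(L_k)=D$. Hence $\beta_1=D+r\ge5r/2$ and $\delta_1\ge2D-1\ge5r/2$, while $q_2=2r$.

A given clique has no external edge with probability $(1-p)^{mD}=\exp(-(3/2+o(1))r^2)\ge n^{-1/2}$. These events are independent for the $m/D-1$ cliques of the first cluster, so two of them occur with probability tending to $1$. The difference of the indicators of these two cliques is orthogonal to the constants and has Rayleigh quotient $D$. Thus $\lambda=\lambda_2(L)\le D$.

The graph is again connected with probability tending to $1$. With $u$ and $y$ as in the preceding proof, $(\lambda-2r)u^Ty=u^TEy$. Therefore
\[
\cos\Theta_1=|u^Ty|\le\frac{\|Eu\|}{2r-D}=O_P(r^{-1/2}),
\]
which tends to $0$. \qed

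\begin{thebibliography}{99}
\bibitem{Luxburg} U. von Luxburg, ``A tutorial on spectral clustering,'' \emph{Stat. Comput.}, vol. 17, 2007.
\bibitem{CH} P.-Y. Chen and A. O. Hero, ``Phase transitions and a model order selection criterion for spectral graph clustering,'' arXiv:1604.03159.
\bibitem{ABH} E. Abbe, A. S. Bandeira, and G. Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{LR} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{DLS} S. Deng, S. Ling, and T. Strohmer, ``Strong consistency, graph Laplacians, and the stochastic block model,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021; arXiv:2004.09780.
\bibitem{CH2} P.-Y. Chen and A. O. Hero, ``Phase transitions in spectral community detection,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015; arXiv:1409.3207.
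\bibitem{Bha} A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, ``On the robustness of spectral algorithms for semirandom stochastic block models,'' in \emph{NeurIPS}, 2024; arXiv:2412.14315.
\bibitem{Oli} R. I. Oliveira, ``Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges,'' arXiv:0911.0600.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012; arXiv:1004.4389.
\bibitem{LP} L. Lu and X. Peng, ``Spectra of edge-independent random graphs,'' \emph{Electron. J. Combin.}, vol. 20, 2013; arXiv:1204.6207.
\bibitem{BvH} A. S. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol. 44, 2016.
\bibitem{Fiedler} M. Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol. 23, 1973.
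\bibitem{Ban} A. S. Bandeira, ``Random Laplacian matrices and convex relaxations,'' \emph{Found. Comput. Math.}, vol. 18, 2018; arXiv:1504.03987.
\bibitem{CLO} A. Campbell, K. Luh, and S. O'Rourke, ``Universality for the extreme eigenvalues of Laplacian random matrices,'' arXiv:2610.09076.
\bibitem{vH} R. van Handel, ``Chaining, interpolation, and convexity II: The contraction principle,'' \emph{Ann. Probab.}, vol. 46, 2018; arXiv:1610.05199.
\bibitem{Finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, 1992.
\bibitem{KR} T. Klein and E. Rio, ``Concentration around the mean for maxima of empirical processes,'' \emph{Ann. Probab.}, vol. 33, 2005.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
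\end{thebibliography}

\end{document}
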